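\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{model}{Model}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\est}{\widehat\Delta}
\newcommand{\jack}{\widehat\Delta_{\mathrm{jack}}}

\title{On Heavy-user Bias in A/B Testing: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An A/B test sees only the users who visit while it runs, so a short test
over-represents frequent visitors. Wang, Gupta, Lu, Mahmoudzadeh and Liu showed
that the resulting bias after $k$ days is $\Delta f(0)/k+O(k^{-2})$, where
$\Delta$ is the average treatment effect and $f$ is the density of the daily
visit probability. In this paper, we obtain their result from one observation,
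that absent users contribute zero, and one integration by parts. The same
identity also completes their proof that the jackknife reduces the bias to
$O(k^{-2})$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In an A/B test, users are split at random between a new version of a product and
the current one, and the two groups are compared on a metric. Randomization makes
the comparison fair for the users who take part. The launch decision, however,
concerns all users, including those who did not visit during the test.

Wang et al.\ \cite{wang2019} called the resulting discrepancy \emph{heavy-user
bias}. Their main result \cite[Proposition 1]{wang2019} gives its leading term as
the duration grows. Their proof, the only one we know of, finds the distribution
of activity levels among the observed users by Bayes' formula, averages the
treatment effect over that distribution, and estimates the normalizing constant
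by comparison with beta integrals. That proof is already short, but most of its
computations can be avoided. We never determine the composition of the observed
sample, and we read off the leading constant as a boundary term.

Section~\ref{sec:prelim} reviews earlier work and fixes the setting.
Section~\ref{sec:method} proves the expansion, applies the argument to the
jackknife, and solves two examples exactly. Section~\ref{sec:conclusion} closes
with the scope of the method.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Heavy-user bias and dilution}

Heavy-user bias is a problem of external validity, and several later papers
address neighboring questions. Mahmoudzadeh et al.\ \cite{mahmoudzadeh2020}
compare rules for which user data to include, Richardson et al.\
\cite{richardson2022} predict the number of users yet to appear, and Wang, Huang
and Han \cite{wang2025} reweight by estimated participation probabilities. The
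activity model used below is older. It is the capture--recapture model for which
Burnham and Overton \cite{burnham1978} developed jackknife estimators of
population size.

Both of our ingredients are standard. The first is the \emph{dilution} rule of
triggered analysis, discussed by Deng and Hu \cite{deng2015}: for an additive
metric, the overall effect is the effect on exposed users times the fraction
exposed. The second is integration by parts for an integral concentrated at an
endpoint \cite[Chapter 3]{olver1974}. Our contribution is to notice that these
two suffice. We carry out both steps in full, and no proof below relies on a
cited result.

\subsection{Notations and assumptions}

We keep the setting of \cite{wang2019}, and add the symbol $q_k$.

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$k$ & length of the test in days\\
$Z_u$ & group of user $u$ ($1$ for treatment, $0$ for control)\\
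$R_u(t)$ & indicator that $u$ visits on day $t$\\
$c_u(t),\ \tau_u(t)$ & control outcome and treatment effect of $u$ on day $t$\\
$t_u^0$ & day of the first visit; $u$ \emph{appears} if $t_u^0\le k$\\
$N_T,\ N_C$ & numbers of treated and control users who appear\\
$q_k$ & probability that a user does not appear\\
\bottomrule
\end{tabular}
\end{center}

\begin{assumption}[no interference]
\label{a:1}
The outcomes of a user do not depend on how the other users are assigned.
\end{assumption}

\begin{assumption}[super population]
\label{a:2}
The records $\{R_u(t),\tau_u(t),c_u(t)\}_{t=1}^k$ are independent and
identically distributed across users.
\end{assumption}

\begin{assumption}[incremental experiment]
\label{a:3}
The visits $R_u(t)$ do not depend on the assignment $Z_u$.
\end{assumption}

\begin{remark}
The outcome recorded on day $t$ is thus $R_u(t)\{Z_u\tau_u(t)+c_u(t)\}$. As in
\cite{wang2019}, the test is randomized, so the assignments are independent of
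the records, and outcomes are taken to have finite means.
\end{remark}

\section{Methodology}
\label{sec:method}

\subsection{Metric and point estimation}

If user $u$ is placed in group $z$, the user's average daily outcome is
\[
X_u(z)=\frac1k\sum_{t=1}^k R_u(t)\{z\,\tau_u(t)+c_u(t)\}.
\]
The average treatment effect and its difference-in-means estimator, written
$\Delta_{\mathrm{scaled}}$ and $\est_{\mathrm{scaled}}$ in \cite{wang2019}, are
\[
\Delta=\E X_u(1)-\E X_u(0),
\qquad
\est=\frac1{N_T}\sum_{u:Z_u=1}X_u(1)-\frac1{N_C}\sum_{u:Z_u=0}X_u(0),
\]
where the sums run over the users who appear. The estimator exists only when
$N_T,N_C\ge1$, and $\E\est$ denotes its mean given this event.
Remark~\ref{r:empty} treats the other natural convention.

\subsection{Heavy-user bias}

The heavy-user bias is $\E\est-\Delta$. Wang et al.\ study it under the following
model.

\begin{model}[heterogeneous users]
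\label{m:1}
Each user has a visit probability $p$, drawn from a density $f$ on $[0,1]$. Given
$p$, the visits $R_u(t)$ are independent Bernoulli$(p)$ variables. The treatment
effect and the control outcome at a visit have means $\tau(p)$ and $c(p)$,
whatever the day.
\end{model}

We need $\tau(\cdot)$ and $c(\cdot)$ only to know that every day has the same
mean outcomes, so that $\Delta$ does not vary with $k$. The first step, which is
the dilution rule, does not use the model at all.

\begin{lemma}
\label{l:1}
Under Assumptions \ref{a:1}--\ref{a:3}, if $q_k<1$ then $\E\est=\Delta/(1-q_k)$.
\end{lemma}

\begin{proof}
Condition on the assignments and on the set of users who appear. By independence,
each user counted in group $z$, and hence the average of that group, has mean
$\E\{X_u(z)\mid t_u^0\le k\}$. This equals $\E X_u(z)/(1-q_k)$, because
$X_u(z)=0$ when $u$ does not appear. Subtract the two groups.
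\end{proof}

The main result of \cite{wang2019} now takes one integration by parts.

\begin{prop}[{\cite[Proposition 1]{wang2019}}]
\label{p:1}
Under Assumptions \ref{a:1}--\ref{a:3} and Model \ref{m:1}, if $f$ is
continuously differentiable on $[0,1]$, then
\[
\E\est-\Delta=\Delta f(0)\,k^{-1}+O(k^{-2}).
\]
\end{prop}

\begin{proof}
We have $q_k=\int_0^1 f(p)(1-p)^k\,dp<1$. With $g(p)=(1-p)f(p)$, integration by
parts gives
\begin{equation}
\label{e:parts}
kq_k=\int_0^1 g(p)\,k(1-p)^{k-1}\,dp=f(0)+\int_0^1 g'(p)(1-p)^k\,dp .
\end{equation}
The last integral is $O(k^{-1})$, since $g'$ is bounded. So by Lemma~\ref{l:1},
\[
\E\est-\Delta=\frac{\Delta}{k}\cdot\frac{kq_k}{1-q_k}
=\frac{\Delta}{k}\cdot\frac{f(0)+O(k^{-1})}{1-O(k^{-1})}
=\frac{\Delta f(0)}{k}+O(k^{-2}).\qedhere
\]
\end{proof}

\begin{remark}
Under Model~\ref{m:1}, Lemma~\ref{l:1} agrees with \cite[Lemma 1]{wang2019}. The
derivation there starts from a conditional-mean formula for $\E\est$. It then
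uses an integral formula for $\Delta$, the mean effect given both $p$ and
appearance, and the conditional density of $p$. The fact that absent users
contribute zero replaces all three. Likewise, \eqref{e:parts} replaces the
comparison of $f$ with $f(0)$, the beta integral $\int_0^1p(1-p)^k\,dp$ that
bounds the error, and the passage from $1/(k+1)$ to $1/k$.
\end{remark}

\begin{remark}
The statement in \cite{wang2019} also asks that $\tau(\cdot)$ be continuously
differentiable, which neither proof uses. In fact our argument gives
$\E\est=\Delta\{1+f(0)/k+O(k^{-2})\}$ with a factor that depends on $f$ and $k$
alone. This form remains valid when the effects depend arbitrarily on the day and
on the visit history, as novelty effects do, with $\Delta$ the average effect
over the $k$ days.
\end{remark}

\subsection{Bias-adjusted estimator}

The proof of the main result is complete, and we turn to a by-product. For
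$k\ge2$, let $\est_{(j)}$ be the difference-in-means estimator for the
$(k-1)$-day test obtained by deleting day $j$. The jackknife estimator of
\cite{wang2019} is
\[
\jack=k\est-\frac{k-1}{k}\sum_{j=1}^k\est_{(j)} .
\]
We take its expectation term by term, each difference in means being conditioned
on its own existence.

Proposition 2 of \cite{wang2019} states that the bias of $\jack$ is $O(k^{-2})$,
and derives this from the expansion in Proposition~\ref{p:1}. That derivation
needs one more step, because the remainders are multiplied by $k$ and $k-1$. A
remainder of $(-1)^kk^{-2}$, for instance, would leave a bias of order $k^{-1}$.
The exact identity \eqref{e:parts} rules out such oscillation.

\begin{prop}
\label{p:2}
Under the hypotheses of Proposition \ref{p:1}, $\E\jack-\Delta=O(k^{-2})$.
\end{prop}

\begin{proof}
Put $a_k=kq_k$. Any $k-1$ of the days follow Model~\ref{m:1} with the same $f$
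and $\Delta$, so Lemma~\ref{l:1} gives
\begin{equation}
\label{e:jack}
\E\jack-\Delta=\Delta\left(\frac{a_k}{1-q_k}-\frac{a_{k-1}}{1-q_{k-1}}\right).
\end{equation}
For any continuous $\varphi$ on $[0,1]$,
\[
\left|\int_0^1\varphi(p)\{(1-p)^{k-1}-(1-p)^k\}\,dp\right|
\le\max|\varphi|\left(\frac1k-\frac1{k+1}\right)=O(k^{-2}).
\]
Taking $\varphi=g'$ and using \eqref{e:parts}, the two numerators in
\eqref{e:jack} differ by $O(k^{-2})$. Taking $\varphi=f$, so do the two
denominators. The numerators are bounded and the denominators are at least
$1-q_1>0$, so the two fractions differ by $O(k^{-2})$.
\end{proof}

\begin{remark}
\label{r:empty}
One can avoid conditioning by defining the average of an empty group to be zero.
Suppose that $n_z\ge3$ users are assigned to group $z$. The group mean in the
proof of Lemma~\ref{l:1} is then multiplied by $1-q_k^{n_z}=1-O(k^{-3})$. Hence
$\E\est$ and each $\E\est_{(j)}$ change by $O(k^{-3})$, and both propositions
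hold for ordinary expectations as well.
\end{remark}

\subsection{Worked examples}

Let $f$ be uniform. Then $q_k=1/(k+1)$, so the bias of $\est$ is exactly
$\Delta/k$, and by \eqref{e:jack} the bias of $\jack$ is exactly zero. The first
simulation in \cite{wang2019} has this density, with $\Delta=1/3$ and $k=14$. The
exact biases are $1/42\approx0.0238$ and $0$. The values reported there are
$0.0220$ and $-0.0022$, with standard errors $0.0023$ and $0.0026$.

Now let $f(p)=2p$. Then $f(0)=0$ and $q_k=2/\{(k+1)(k+2)\}$, so
\[
\E\est-\Delta=\frac{2\Delta}{k(k+3)},
\qquad
\E\jack-\Delta=-\frac{2\Delta}{(k+2)(k+3)} .
\]
The order $k^{-2}$ therefore cannot be improved in either proposition.

\section{Concluding Remarks}
\label{sec:conclusion}

For the metric studied here, heavy-user bias comes entirely from the denominator.
The test records the correct total outcome and divides it by too few users. One
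integration by parts shows that the missing fraction is $f(0)/k+O(k^{-2})$, which
yields the expansion of Wang et al. The same identity shows that this fraction
varies regularly enough in $k$ for their jackknife to work.

The argument requires a metric to which absent users contribute zero. It does not
directly cover averages per active day, such as the double average mentioned in
\cite{wang2019}, which are undefined for absent users. It also leaves open the
cases where the treatment changes how often users visit, or where users interfere
with one another.

\begin{thebibliography}{9}

\bibitem{burnham1978}
K.~P. Burnham and W.~S. Overton. 1978.
Estimation of the size of a closed population when capture probabilities vary
among animals. \emph{Biometrika} 65(3), 625--633.

\bibitem{deng2015}
A.~Deng and V.~Hu. 2015.
Diluted treatment effect estimation for trigger analysis in online controlled
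experiments. In \emph{Proceedings of WSDM 2015}, 349--358.

\bibitem{mahmoudzadeh2020}
A.~Mahmoudzadeh, S.~Liu, S.~Sadeghi, P.~L. Li, and S.~Gupta. 2020.
Bias variance tradeoff in analysis of online controlled experiments.
arXiv:2009.05015.

\bibitem{olver1974}
F.~W.~J. Olver. 1974.
\emph{Asymptotics and Special Functions}. Academic Press, New York.

\bibitem{richardson2022}
T.~S. Richardson, Y.~Liu, J.~McQueen, and D.~Hains. 2022.
A Bayesian model for online activity sample sizes.
In \emph{Proceedings of AISTATS 2022}. arXiv:2111.12157.

\bibitem{wang2025}
C.~Wang, S.~Huang, and S.~Han. 2025.
Enhancing external validity of experiments with ongoing sampling.
arXiv:2502.18253.

\bibitem{wang2019}
Y.~Wang, S.~Gupta, J.~Lu, A.~Mahmoudzadeh, and S.~Liu. 2019.
On heavy-user bias in A/B testing.
In \emph{Proceedings of CIKM 2019}. arXiv:1902.02021.

\end{thebibliography}

\end{document}
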